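# Frequency locking in partially synchronized integrate-and-fire neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the partially synchronous regime of identical, suprathreshold leaky integrate-and-fire neurons coupled by excitatory $\alpha$-pulses, the single units are believed never to lock to the collective rhythm. We ask whether this is exactly true, and prove in two settings that it is not. A finite ensemble has only finitely many periodic orbits with a given number of spikes. Hence, along any continuous family of invariant circles of the spike-to-spike map, every rational rotation number that is crossed has a plateau. In the thermodynamic limit we consider weak coupling $g$, pulse width $1/\alpha\ll g$, and states with a single sharp burst per period. For $n\gg1/g$, every such state with frequency ratio $(n+1):n$ is locked, and its firing rate vanishes on an interval. For $n\gg 1/g^2$ we construct such states over an interval of pulse widths. They consist of $n$ clusters that attract nearby neurons. Stability against perturbations of the mean field is not addressed.

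## I. Introduction

Frequency locking is the normal response of an oscillator to a periodic signal. For a forced leaky integrate-and-fire (LIF) neuron it was analyzed in the early 80's [1], and the Arnold tongues were later mapped in detail [2]. Less is known when the signal is generated by the oscillators themselves. In globally coupled LIF neurons the splay state loses stability when the pulses become narrow enough [3]. It gives way to partial synchronization (pS), where the mean field is periodic while the single neurons fire quasi-periodically. This was observed already in ensembles of three units [4].

Mohanty and Politi [5] described pS by exact delay equations, derived under the assumption of a smooth firing rate. They noticed that the self-generated forcing produces no locking even at rational frequency ratios. The same property was found in nonlinearly coupled oscillators [6] and is now listed among the features of pS [7]. It is understood in the Kuramoto–Daido approximation, where pS is a rigidly rotating distribution [8], but the phase-shift symmetry behind this explanation is absent from the LIF model. Cluster states of that model have been studied in [7,9]. We know of no earlier result establishing locking in pS.

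Here, rather than trying to explain the absence of locking, we ask where it fails. We first set up a description that covers finite and infinite ensembles without assuming smoothness. We then show that, for finite $N$, locking occurs at every rational crossed by a family of invariant circles (Theorem 1 and its corollary). This needs no small parameter and rests on a transcendence theorem of Ax [10]. Finally we show that locking is not only a finite-size effect. For weak coupling and sufficiently narrow pulses, states with one sharp burst per period are necessarily locked at the high-order resonances $(n+1):n$, and such states exist on intervals of parameters (Theorem 2).

## II. Modelling periodic states

As in [5], each membrane potential obeys
$$\dot\phi=a+\lambda(1-\phi)+gE(t),\qquad a,\lambda,g>0,$$
and is reset from $1$ to $0$. The firing rate is a measure $\mu$ on the time axis; in an ensemble of $N$ neurons each spike has mass $1/N$. With $p(t)=\alpha^2te^{-\alpha t}$,
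$$E(t)=\int_{s\le t}p(t-s)\,\mu(ds),\qquad Q(t)=\int_{s\le t}\alpha e^{-\alpha(t-s)}\mu(ds),$$
so that
$$\dot E=\alpha(Q-E),\qquad dQ=-\alpha Q\,dt+\alpha\,\mu(dt). \tag{1}$$

Let $\mu$ have period $P$. The velocities at threshold and at reset are $F_1=a+gE$ and $F_0=F_1+\lambda$. Put
$$U_k(t)=\int_{-\infty}^te^{\lambda s}F_k(s)\,ds,\qquad V=e^{-\lambda t}U_0=1+e^{-\lambda t}U_1 .$$
Thus $V$ is the periodic potential of a neuron without threshold. A neuron reset at time $t$ fires next at the time $\Phi(t)$ given by [1]
$$U_1(\Phi(t))=U_0(t). \tag{2}$$
The map $\Phi$ is an increasing $C^1$ diffeomorphism commuting with $t\mapsto t+P$. Its inverse is the map $t\mapsto t-T(t)$ of [5], where $T$ is the inter-spike interval.

We call $\mu$ a *periodic state* if
$$\mu\big((t,\Phi(t)]\big)=1\quad\text{for all }t. \tag{3}$$
This says that every neuron fires once between two spikes of a test neuron. It holds in finite ensembles. When $\mu=\pi(t)\,dt$, its derivative is the delay equation of [5],
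$$\pi(t)=\pi(t-T)\,\frac{F_1(t)}{F_0(t-T)}\,e^{\lambda T}.$$

The ratio of the single-neuron frequency to the collective one is $\rho=\mu((0,P])$. A state with rational $\rho=k/l$ is *unlocked* if $\Phi^k(t)=t+lP$ for all $t$. Otherwise it is *locked*, and whole intervals of initial firing times converge to periodic orbits. By (3), the intervals $(t,\Phi^k(t)]$ and $(t,t+lP]$ have the same mass. Therefore **the firing rate of a locked state vanishes on some interval**.

We use three published results.

- *Ax's theorem* [10]. Let $y_1,\dots,y_d$, $d\ge1$, be analytic germs in one variable, linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(y_1,\dots,y_d,e^{y_1},\dots,e^{y_d})$ has transcendence degree at least $d+1$ over $\mathbb C$.
- *Wilkie's theorem* [11,12]. A subset of $\mathbb R^k$ defined by a first-order formula in real constants, $+$, $\times$, $<$ and $\exp$ has finitely many connected components. We call such sets definable.
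- *Curve selection* [13]. A non-isolated point of a semianalytic set is the endpoint of a nonconstant analytic arc in that set.

## III. A first case: finite ensembles

An unlocked resonance of a finite ensemble would be a whole circle of periodic orbits. This never occurs.

**Theorem 1.** *For all $a,\lambda,g,\alpha>0$ and $N,q\ge1$, the ensemble of $N$ neurons has, up to time shifts, finitely many periodic spike trains with $q$ spikes per period.*

*Proof.* Order the spikes so that $0=t_0\le t_1\le\dots\le t_q=P$ and $t_{j+q}=t_j+P$. By (3), $t_j=\Phi(t_{j-N})$, so (2) reads $U_0(t_j)=e^{\lambda t_j}+U_0(t_{j-N})$. Iterating, and computing $U_0(t_j)$ also from its definition, gives
$$\frac a\lambda+\frac gN\sum_{i<j}G(t_j-t_i)=\sum_{k\ge1}e^{-\lambda(t_j-t_{j-kN})},\qquad j=1,\dots,q. \tag{4}$$
Here $G(t)=\int_0^te^{-\lambda(t-s)}p(s)\,ds$, that is,
$$G(t)=\frac{\alpha^2}{(\alpha-\lambda)^2}\Big[e^{-\lambda t}-\big(1+(\alpha-\lambda)t\big)e^{-\alpha t}\Big]$$
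for $\alpha\neq\lambda$, and $G(t)=\frac12\alpha^2t^2e^{-\alpha t}$ for $\alpha=\lambda$.

The sums are geometric series and their derivatives. So (4) is a system of $q$ polynomial equations in $t_1,\dots,t_q$, whose coefficients are rational functions of the $e^{\lambda t_i}$ and $e^{\alpha t_i}$. The denominators do not vanish for $P>0$. The set of ordered solutions is thus definable and, in $P>0$, semianalytic. If it is infinite, it has a non-isolated point and contains a nonconstant analytic arc. Suppose that this is the case.

Consider the Jacobian matrix of (4) *with the exponentials held fixed*. Extend a vector $(\xi_1,\dots,\xi_q)$ by $\xi_0=0$ and $\xi_{j+q}=\xi_j+\xi_q$. Up to a nonzero factor, its image has components
$$\sum_{i<j}c_{ji}(\xi_j-\xi_i), \tag{5}$$
with $c_{ji}=e^{-\alpha(t_j-t_i)}$ for $\alpha\ne\lambda$ and $c_{ji}=(t_j-t_i)e^{-\alpha(t_j-t_i)}$ for $\alpha=\lambda$. These weights are nonnegative, and positive for $i\le j-q$.

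Let $\xi$ lie in the kernel, so that (5) vanishes for every integer $j$. We may assume $\xi_q\ge0$. Then $\max_{i\le0}\xi_i$ is attained at some $j\le 0$. For this $j$ all terms of (5) are nonnegative, so $\xi_i=\xi_j$ for all $i\le j-q$. Hence $\xi_q=0$, and $\xi$ is constant and equal to $0$. The matrix is therefore invertible along the arc.

Now regard the $t_j$ as analytic germs on the arc, and let $K$ be the field generated over $\mathbb C$ by the $e^{\lambda t_j}$ and $e^{\alpha t_j}$. The $t_j$ solve $q$ polynomial equations over $K$ with nonzero Jacobian, so they are algebraic over $K$.

Among the germs $\lambda t_j,\alpha t_j$, choose a basis $y_1,\dots,y_d$ of their rational span modulo constants. The arc is nonconstant, so $d\ge1$. The field $K$ is algebraic over $\mathbb C(e^{y_1},\dots,e^{y_d})$, and hence so are the $y_k$. The field in Ax's theorem then has transcendence degree at most $d$, a contradiction. ∎

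At finite $N$, pS is motion on an invariant circle of the map that takes the ensemble from one spike to the next, with the neurons relabelled [4]. If the circle is traversed once per collective oscillation, its rotation number is $\varrho=1/(N\rho)$. The following statement takes the existence of these circles as its hypothesis.

**Corollary.** *Along a path $u$ in parameter space, let the spike-to-spike map have invariant circles on which it induces a continuous family $f_u$ of orientation-preserving homeomorphisms. Then every rational strictly between two values of $\varrho(u)$ is taken on a whole interval. In particular, $\varrho$ is locally constant on an open dense set.*

*Proof.* The argument is classical [14]. Choose lifts continuously, let $\varrho(u_1)<k/q<\varrho(u_2)$, and put $D_u(x)=f_u^q(x)-x-k$. Then $D_{u_1}<0<D_{u_2}$, so $\max D_u+\min D_u=0$ at some intermediate $u$. By Theorem 1, $D_u\not\equiv0$, so $D_u$ takes both signs. This persists for nearby $u$, where consequently $\varrho=k/q$. Thus every interval on which $\varrho$ is not constant contains a plateau. ∎

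## IV. Asymptotic analysis

The plateaus of Sec. III might all disappear as $N\to\infty$. We now turn to general periodic states, with $a$ and $\lambda$ fixed.

We call a periodic state a *single-burst state* if

- each period consists of one interval where $V$ is nondecreasing and one where it is nonincreasing, and
- $\max E\ge\alpha/10$.

For comparison, a volley of the whole population produces a peak $\alpha/e$.

**Theorem 2.** *There are $\delta,k_1,k_2>0$, depending only on $a$ and $\lambda$, such that the following holds for $0<g<\delta$.*

*(a) If $g\alpha>1/\delta$ and $gn>1/\delta$, every single-burst state with $\rho=(n+1)/n$ is locked. In particular, none has an everywhere positive firing rate.*

*(b) If $g^2n>1/\delta$, then $[k_1gn,k_2gn]$ contains a nonempty open interval of values of $\alpha$ for which there is a single-burst state with $\rho=(n+1)/n$ made of $n$ equal clusters. The clusters follow a periodic orbit of $\Phi$ with multiplier $(\Phi^{n+1})'\le1-\delta$.*

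The states in (b) solve the infinite ensemble and every ensemble whose size is a multiple of $n$. The mechanism is as follows. Each firing stretches phase differences by $F_0/F_1$, which is close to $1$ during the burst and close to $1+\lambda/a$ just after it. An orbit that fires on the trailing edge of the burst avoids one stretching, and we shall see that the rest of the cycle cannot make up for it.

### The slip map

Let $\rho=1+\varepsilon$ with $\varepsilon=1/n$, and put $\Psi(t)=\Phi^{-1}(t)+P$. By (3),
$$\Psi(t)>t,\qquad \mu\big((t,\Psi(t)]\big)=\varepsilon . \tag{6}$$
In particular $T(t)<P$, as observed in [5]. Define $b$, $m$ and $v$ by
$$b=e^{\lambda P}-1=\frac{\lambda}{a+gm},\qquad V=1+\frac1b+gv .$$
Equation (2) becomes $U_0(\Psi(t))=(1+b)U_1(t)$, and we obtain
$$\dot v=E-m-\lambda v, \tag{7}$$
$$\int_t^{\Psi(t)}e^{\lambda(s-t)}F_0(s)\,ds=gb\,v(t). \tag{8}$$

An orbit $s_{j+1}=\Psi(s_j)$ cuts the time axis into *steps* $J_j=[s_j,s_{j+1}]$. Let $\bar E_j$ be the mean of $E$ on $J_j$ with weight $e^{\lambda t}$, and put
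$$r(E)=\frac{a+gE}{a+\lambda+gE},\qquad \Delta_j=U_0(s_{j+1})-U_0(s_j)=e^{\lambda s_j}gb\,v(s_j).$$
In the coordinate $U_0$, the map $\Psi$ has slope $(1+b)r(E)=r(E)/r(m)$. Integrating over a step gives
$$\Delta_{j+1}=\frac{r(\bar E_j)}{r(m)}\,\Delta_j . \tag{9}$$

Suppose that the orbit is periodic, $s_{n+1}=s_0+P$, which means $\Phi^{n+1}(s_0)=s_0+nP$. Both $\Delta_j$ and $\dot U_0$ are multiplied by $e^{\lambda P}$ over a period. The chain rule and (9) therefore give
$$M:=(\Psi^{n+1})'(s_0)=\prod_{j=0}^nM_j,\qquad M_j=\frac{r(E(s_{j+1}))}{r(\bar E_j)} . \tag{10}$$
The multiplier of the same orbit under $\Phi$ is $1/M$.

### The approach to the burst

We prove Theorem 2 by contradiction. It thus suffices to consider sequences with
$$g\to0,\qquad g\alpha\to\infty,\qquad gn\to\infty,$$
and we may pass to subsequences freely. The letters $c,C$ denote positive constants that are fixed along the sequence, and $x\asymp y$ means $c\le x/y\le C$.

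We also need pieces of solutions that are not yet known to be periodic. A *run* on $[t_-,t_+]$ is a solution of (1) and (7) with $E,Q\ge0$ and $v>0$ that satisfies (6). Here $\Psi$ is defined by (8) with $b=\lambda/(a+gm)$. If (8) has no solution $\Psi(t)\le t_+$, we require instead $\mu((t,t_+])\le\varepsilon$. Our standing assumption is
$$m\asymp1,\quad v(t_-)\ge c,\quad\text{and}\quad t_+-t_-,\ \ \sup v,\ \ \mu((t_-,t_+]),\ \ E(t_-),\ \ Q(t_-)\ \text{ are at most } C. \tag{H}$$
The initial data then contribute $O(e^{-\alpha(t-t_-)/2})$ to $E$ and $Q$. This is $o(1)$ after the time $\bar t=t_-+\alpha^{-1/2}$.

Put $\eta=\varepsilon(a+\lambda)/(gb)$, so that $\eta\asymp1/(gn)\to0$ and $\varepsilon\asymp g\eta$. Let $v_1\le v\le v_2$ on an interval $I=(t,t']$, and cut $I$ at $\Psi(t),\Psi^2(t),\dots$ Each complete piece has mass $\varepsilon$ and, by (8), length $O(g)$. Counting the pieces with (8) gives
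$$\frac{\eta|I|}{v_2}-\varepsilon\ \le\ \mu(I)\ \le\ (1+O(g))\,\frac{\eta}{v_1}\int_I(1+CgE)\,dt+\varepsilon. \tag{11}$$
Two consequences will be used repeatedly. They need only $m\asymp1$ and bounds on $v$ and $\int E$.

- **(C1)** Where $v\ge c$, we have $\mu(I)\le C\eta|I|+C\varepsilon$. Summing over windows of length $1/\alpha$, these spikes contribute $O(\eta+\alpha\varepsilon)$ to $E$ and $Q$.
- **(C2)** Suppose that $E\le C$ and $v(t)\ge c(s-t)$ on an interval preceding a time $s$. Its part with $2^k\le\alpha(s-t)<2^{k+1}$ then has mass $O(\eta)$, uniformly in $k\in\mathbb Z$.

**Lemma 1.** *There is $\kappa_1>0$, depending only on $a,\lambda$ and the constants in (H), with the following property. If $\alpha\eta\le\kappa_1$, then eventually $E<m/2$ on $[\bar t,t_+]$, and the mass fired before $t_+-1/\alpha$ is $o(1)$.*

*Proof.* Since $\dot v\ge-C$, we have $v\ge c$ up to $\bar t$. By (C1), $E\le C$ there and $E(\bar t)=o(1)$.

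Let $s$ be the first later time with $E=m/2$, or $s=t_+$ if there is none. On $[\bar t,s]$ we have $\dot v\le-m/2$, so (C2) applies on $[t_-,s)$. It gives
$$E(s)\le C\alpha\eta\sum_{k\in\mathbb Z}2^{k+1}e^{-2^k}+o(1),$$
which is less than $m/2$ for small $\kappa_1$. So $E$ never reaches $m/2$. By (C2) again, the mass before $t_+-1/\alpha$ is $O(\eta\log\alpha)=o(1)$. ∎

Call a run a *valley* if $v$ is first nonincreasing (the fall) and then nondecreasing (the rise). The rise may be absent.

**Lemma 2.** *Consider valleys satisfying (H), with the minimum of $v$ at $t=0$, such that $\alpha\eta\ge c$ and $\sup Q/(1+\alpha\varepsilon)\to\infty$. Along a subsequence the following holds within the run.*

*(i) $v(0)=o(1/\alpha)$ and $\alpha\eta\le\kappa_2$, where $\kappa_2$ depends only on $a,\lambda$ and the constants in (H).*

*(ii) $v(t)\ge c|t|$ for $t\le-1/\alpha$. There is a constant $B\ge2$ such that $E\le m/2$ on $[\bar t,-B/\alpha]$ and $Q-E\ge c$ on $[-B/\alpha,1/(2\alpha)]$.*

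*(iii) For each fixed $\sigma>0$, the mass fired outside $[-\sigma/\alpha,\sigma/\alpha]$ is $o(1)$.*

*Proof.* (i) Suppose $v(0)\ge c\eta$. Applying (11) to windows of length $1/\alpha$ gives
$$\sup Q\le C(1+g\sup E+\alpha\varepsilon).$$
Since $\sup E\le\max(E(t_-),\sup Q)$ and $g\to0$, this contradicts the hypothesis. Hence $v(0)=o(\eta)$.

During the fall, $E\le m+\lambda v\le C_0$ and $|\dot v|\le C$. Let $\theta=1/(8C_0)$, and let $I$ be an interval on which $v$ falls from $\theta\eta$ to $\theta\eta/2$. Then $|I|\ge c\eta$, and by (11) the first half of $I$ has mass at least $(4C_0-o(1))|I|$. If $\alpha\eta$ exceeds a large constant $\kappa_2$, each of these pulses delivers half of its area inside $I$. This contradicts $E\le C_0$ and proves (i). In particular, $\alpha\varepsilon=O(g)$.

(ii) The functions $\alpha v(s/\alpha)$ are uniformly Lipschitz on $[\alpha t_-,0]$, and $|t_-|\ge c$. Along a subsequence they converge locally uniformly to a nonincreasing $z(s)$ with $0\le z(s)\le C|s|$, while $\alpha\eta\to\kappa>0$ and $m\to m_0$.

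If $z$ vanished at some $s<0$, the lower bound in (11) on $(s/\alpha,s/(2\alpha)]$ would give $E(0)\to\infty$. So $f=\kappa/z$ is finite, positive and nondecreasing on $s<0$. By (11), the measures $\alpha\mu(ds/\alpha)$ converge there to $f\,ds$, and have uniformly bounded mass on unit intervals in $s\le-1$. Hence $E(s/\alpha)$ and $Q(s/\alpha)$ converge, locally uniformly in $s<0$, to
$$\hat E(s)=\int_0^\infty ue^{-u}f(s-u)\,du,\qquad \hat Q(s)=\int_0^\infty e^{-u}f(s-u)\,du ,$$
and $z'=\hat E-m_0$.

Suppose $f(-\infty)>0$. Then $z$ is bounded, which forces $f(-\infty)=m_0$. It follows that $\hat E\ge m_0$, so $z$ is constant, contrary to $z(0)=0<z(-1)$. Thus $f(-\infty)=0$, and
$$\hat Q(s)-\hat E(s)=\int_0^\infty(1-u)e^{-u}\big[f(s-u)-f(s-1)\big]\,du>0 .$$
Moreover $\hat Q(s)\to\infty$ as $s\to0$, because $f\ge c/|s|$. Since $Q$ decays at rate at most $\alpha$ and $E\le C_0$, we get $Q(0)\to\infty$, and $Q-E\ge c$ on $[-B/\alpha,0]$ for any fixed $B$.

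On $[0,1/(2\alpha)]$, spikes fired after time $0$ contribute nonnegatively to $Q-E$. So there
$$Q-E\ge\big[(1-\alpha t)Q(0)-E(0)\big]e^{-\alpha t}\to\infty .$$

On $[\bar t,0]$, monotonicity of $v$ and (11) give $E(t)\le C\eta/v(t)+o(1)$. Since $z(-\infty)=\infty$, we can choose $B$ so that $E\le m/2$ on $[\bar t,-B/\alpha]$. There $\dot v\le-m/2$. Together with $z(-1)>0$, this yields $v\ge c|t|$ for $t\le-1/\alpha$.

(iii) The mass before $-1/\alpha$ is $O(\eta\log\alpha)$ by (C2), and the mass between $-1/\alpha$ and $-\sigma/\alpha$ is $O(1/\alpha)$. For $t>0$ we have $E\ge\alpha tQ(0)e^{-\alpha t}$, so $\alpha v(\sigma/\alpha)\to\infty$. Thus $\eta/v=o(1)$ on the rest of the rise, and (11) applies. ∎

### The multiplier

**Proposition.** *Consider single-burst states with $\rho=(n+1)/n$, with the minimum of $v$ at $t=0$. Let $L\to\infty$ with $g\alpha e^{-L}\to\infty$. If $s_0=L/\alpha$ satisfies $\Psi^{n+1}(s_0)=s_0+P$, then $\liminf M>1$.*

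*Proof.* We first check the hypotheses of Lemma 2. Inter-spike intervals are at most $\lambda^{-1}\log(1+\lambda/a)$ and have mean $P/\rho$. Also
$$1\le\int_t^{\Phi(t)}F_0\le(a+\lambda)P+2g .$$
So $P\asymp1$ and $b\asymp1$. By (6), $n$ consecutive steps fit in one period, and summing (8) over them gives $0<v(0)\le C/(gn)\to0$. The identity
$$v(t)+m/\lambda=\int_{-\infty}^te^{-\lambda(t-s)}E(s)\,ds\asymp1$$
now gives $m\asymp1$ and $v\le C$.

Let $t_-<0$ be the preceding maximum of $v$, and let $t_+=t_-+P$. From $\max E\ge\alpha/10$ and $\dot E\ge-\alpha E$ we get $v(t_-)\ge c$, hence $|t_-|\ge c$. During the fall $E\le C$, so $Q(t_-)\le e\,E(t_-+1/\alpha)\le C$. This proves (H). Moreover $\sup Q\ge\max E\ge\alpha/10$. Finally $E(0)>m$, so $\alpha\eta>\kappa_1$ by Lemma 1.

Lemma 2 therefore applies, and a mass $1-o(1)$ is fired within $\sigma/\alpha$ of the origin for each $\sigma>0$. Consequently
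$$E(t)\ge c_\sigma\alpha e^{-\alpha t}\ \ (t\ge\sigma/\alpha),\qquad Q\big(\tfrac1{2\alpha}\big)\ge c\alpha,\qquad v\big(\tfrac1{2\alpha}\big)\ge c,\qquad \int_{L/\alpha}^{P-1/\alpha}E=o(1). \tag{12}$$
We split the steps in (10) into three groups.

*Steps that start before $P-B/\alpha$.* They end before $\Psi(P-B/\alpha)=P-B/\alpha+O(g/\alpha)$, hence before $P-1/\alpha$. The function $\log r$ is increasing and $Cg$-Lipschitz, and $E(s_{j+1})\ge e^{-\alpha|J_j|}\bar E_j$. Therefore
$$-\log M_j\le Cg\,\min(1/|J_j|,\alpha)\int_{J_j}E .$$
We claim that $|J_j|\ge cg(P-s_j)$. For $s_j<t_+$ this follows from (8), because $v(s_j)\ge c$ and $\int_{J_j}E=o(1)$. For $s_j\ge t_+$ it follows from (8), $E\le C$ and Lemma 2(ii).

By (12), the times before $t_+$ contribute $o(1)$ to the sum. Shifting the remaining times by $P$, we find
$$-\sum\log M_j\le o(1)+C\int_{t_-}^{-1/\alpha}Ew\,dt,\qquad w(t)=\min(1/|t|,g\alpha).$$
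Since $1/w$ is 1-Lipschitz, $w(t)\le w(s)(1+g\alpha|t-s|)$. Hence $\int_s^\infty p(t-s)w(t)\,dt\le(1+2g)w(s)$. The initial data at $t_-$ contribute $o(1)$, so (C2) gives
$$\int_{t_-}^{-1/\alpha}Ew\,dt\le o(1)+C\eta\sum_{k\ge0}\min(\alpha2^{-k},g\alpha)=o(1)+O\big(g\log(1/g)\big).$$
The product over this group is at least $1-o(1)$.

*Steps that end after $P+1/(2\alpha)$.* On $[1/(2\alpha),L/\alpha]$ we have $v\ge c$ and $\int F_0=O(L/\alpha+g)=O(g)$. By (8), there are $O(1)$ such steps. By (12), each has
$$M_j\ge r(E(s_{j+1}))\ge1-\frac{C}{g\alpha e^{-L}} .$$
Their product is again at least $1-o(1)$.

*The remaining steps.* After a shift by $P$ they lie in $[-B/\alpha,1/(2\alpha)]$, where $E$ increases. So each has $M_j\ge1$, and it suffices to find one with $M_j\ge1+c$.

Let $t_g$ be the time in this interval at which $gE=1$. Then $t_g>0$, and $t_g=o(1/\alpha)$ by (12). Let $s_i\le t_g<s_{i+1}$. Two steps starting at $-B/\alpha$ have total length $O(g/\alpha)$, so $s_{i-1}>-B/\alpha$.

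Since $\dot E\le\alpha Q\le C\alpha^2$, the field needs a time at least $c/(g\alpha^2)$ to grow from $1/(2g)$ to $1/g$. Hence
$$v\ge c/(g\alpha)^2\quad\text{on }[t_g,1/(2\alpha)]. \tag{13}$$
For steps in this interval, (9) gives $\Delta_{j+1}\ge(1+c)\Delta_j$. As $\Delta_j\asymp gv(s_j)$ and $v\le C$, there are $O(\log(g\alpha))$ of them. The mass of $(s_{i-1},1/(2\alpha)]$ is thus $O(\varepsilon\log(g\alpha))=o(1)$. By (12), it follows that $Q\ge c\alpha$ on $[s_{i-1},1/(2\alpha)]$. In this interval, therefore, $\dot E\asymp\alpha^2$ wherever $gE=O(1)$.

On $J_{i-1}$ we have $gE\le1$, so $|J_{i-1}|$ and $\Delta_{i-1}$ are $O(1/(g\alpha^2))$. By (9) the same bound holds for $|J_i|$ and $|J_{i+1}|$. Hence $J_{i+1}\subset[t_g,1/(2\alpha)]$, and $1\le gE\le C$ on it. By (8) and (13), $|J_{i+1}|\ge c/(g\alpha^2)$. It follows that $g\big(E(s_{i+2})-\bar E_{i+1}\big)\ge c$, and so $M_{i+1}\ge1+c$. ∎

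In an unlocked state every point is periodic and has $M=1$. The Proposition with $L=\frac12\log(g\alpha)$ therefore proves Theorem 2(a).

## V. Construction of the locked states

We now prove Theorem 2(b), along sequences with $g\to0$ and $g^2n\to\infty$. The aim is to place one cluster on the trailing edge of the burst.

Consider the box of points $X=(v_0,x,y,m,\alpha)$ with
$$v_0\in[0.9,1.1],\qquad x,y\in[0,0.1],\qquad m\in[a/2,2a],\qquad \alpha\in[k_1gn,k_2gn].$$
Start at $t_0=0$ with $(v,E,Q)=(v_0,\alpha x,\alpha y)$, and set $b=\lambda/(a+gm)$. Define $t_{j+1}=\Psi(t_j)$ recursively by (8), firing a mass $\varepsilon$ at each of $t_1,\dots,t_{n+1}$. Write $\tau=t_{n+1}$.

This defines a run that depends continuously on $X$. Indeed, if $U_0$ is a primitive of $e^{\lambda t}F_0$, then $U_0+e^{\lambda t}gbv$ has derivative $(1+b)e^{\lambda t}F_1>0$. So $v$ stays positive on each $[t_j,t_{j+1}]$ and $\Psi$ is increasing, which gives (6). Since $\int_0^\tau E\le2$, Eq. (7) gives $v\le4$ and $m\tau\le4$.

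Here $\alpha\varepsilon=O(g)$. By (C1), until $v$ first reaches $1/4$ the new spikes have mass $o(1)$, and
$$E=\alpha(x+\alpha ty)e^{-\alpha t}+o(1),\qquad Q=\alpha ye^{-\alpha t}+o(1). \tag{14}$$
So $v$ reaches $1/4$ before $\tau$. Let $t_-$ be the first time at which $v=1/2$. Then $t_-\ge c$, and $E,Q=o(1)$ on $[t_-,\bar t]$. The crossing is transversal, so $t_-$ is continuous in $X$.

The run on $[t_-,\tau]$ eventually satisfies (H) with constants independent of $k_1$ and $k_2$. As $\alpha\eta\asymp\alpha/(gn)$, we can fix $k_1<k_2$ so that $\alpha\eta\le\kappa_1$ on the lower $\alpha$-face of the box and $\alpha\eta\ge2\kappa_2$ on the upper one.

### A separating set

Let $\ell=\frac13\log(g^2n)$ and $h=\lfloor n/2\rfloor$, and fix any $L\in[\ell,2\ell]$. Then $L\to\infty$ and $g\alpha e^{-L}\to\infty$. Let $A$ be the set of $X$ for which the run on $[t_-,\tau]$ is a valley and
$$\alpha(\tau-t_h)\le L. \tag{15}$$
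This set is closed. By Lemma 1 it contains the lower face. On $A$, a mass at least $1/2$ is fired within a time $L/\alpha$, so $\sup Q\ge c\alpha/L\to\infty$. Lemma 2 thus applies on $A$, and shows that $A$ misses the upper face.

Let $X\in A$, and let $t_*$ be the bottom of the valley. By Lemma 2(iii), $\alpha(t_h-t_*)\to0$. The interval $[t_-,\tau]$ splits into at most three parts.

- Up to $t_*-B/\alpha$ we have $E\le m/2$, so $\dot v<0$.
- From there up to $t_*+1/(2\alpha)$ we have $Q-E\ge c$. Since $\frac d{dt}(e^{\lambda t}\dot v)=e^{\lambda t}\dot E$, the function $e^{\lambda t}\dot v$ is strictly increasing.
- After that, $E\ge c\alpha e^{-L}\to\infty$ by Lemma 2(iii) and (15), so $\dot v>0$.

The functions $E$ and $v$ are continuous, and the jumps of $Q$ have size $\alpha\varepsilon=o(1)$. These three strict properties therefore persist for nearby $X$, and they imply that the nearby runs are valleys. Hence equality holds in (15) on the boundary $\partial A$ of $A$ relative to the box.

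On $\partial A$ we thus have $\alpha(\tau-t_*)=L+o(1)$. By Lemma 2, $v(t_*)=o(1)$ and all but $o(1)$ of the mass is fired within $o(1/\alpha)$ of $t_*$. Integrating (1) and (7), first up to $t_*$ and then up to $\tau$, gives
$$e^{\lambda\tau}=1+\frac{\lambda(v_0+x+y)}m+o(1),\qquad v(\tau)=1+o(1),\qquad E(\tau),\,Q(\tau)=o(\alpha). \tag{16}$$

### Closing the orbit

Let $H(X)=\operatorname{dist}(X,A^c)-\operatorname{dist}(X,A)$, with the complement taken in the box. Compose
$$X\mapsto\Big(v(\tau),\ \frac{E(\tau)}\alpha,\ \frac{Q(\tau)}\alpha,\ m+e^{\lambda\tau}-1-b,\ \alpha+H(X)\Big)$$
with the nearest-point projection onto the box. By Brouwer's theorem this map has a fixed point.

At the fixed point, $H>0$ would put a point of $A$ on the upper face, and $H<0$ would put a point of $A^c$ on the lower face. So $H=0$, that is, $X\in\partial A$. By (16), the projection does not act on the first three coordinates, so $(v,E,Q)$ returns to its initial value.

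Since $b\to\lambda/a$, (16) also shows that $e^{\lambda\tau}-1-b$ is positive if $m=a/2$ and negative if $m=2a$. At a fixed point it must therefore vanish.

Extend the run with period $P=\tau$. Periodic solutions of (1) and (7) are unique, so $E$ and $V=1+1/b+gv$ are the functions defined in Sec. II. Since $1+b=e^{\lambda P}$, Eq. (8) says that $U_0(t_{j+1})=U_1(t_j+P)$. This means $\Phi(t_j)=t_{j+n}$ for all $j$. We have obtained a periodic state of $n$ equal clusters with $n+1$ spikes per period.

It is a single-burst state. The concentration of the mass gives $\max E\ge(1/e-o(1))\alpha$, and $v$ is a valley on $[t_-,\tau]$. It remains to examine the zeros of $\dot v$ in $[0,t_-]$. At such a zero $E\asymp1$, whereas $E(0)=E(\tau)\to\infty$, so $\alpha t\to\infty$. By (14), $Q\le E/(\alpha t)+o(1)=o(1)$, and hence $\dot E<0$. So $\dot v$ changes sign exactly once in $[0,t_-]$, from positive to negative.

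The spike at $\tau$ follows the minimum of $v$ by $(L+o(1))/\alpha$. The Proposition thus shows that the multiplier $1/M$ is at most $1-\delta$ for some $\delta>0$. This is uniform in $L\in[\ell,2\ell]$, because $L$ was chosen arbitrarily along the sequence.

### The plateau

Fix $g$ and $n$. Let $S$ be the set of $\alpha\in[k_1gn,k_2gn]$ for which a state as in Theorem 2(b) exists. Such a state is a solution of (4) with $N=n$ and $q=n+1$, subject to first-order conditions on $V$, $E$ and the multiplier. So $S$ is definable, and is a finite union of points and intervals.

If $S$ were finite, Theorem 1 would leave finitely many such states, and hence finitely many values of $\alpha(t_{n+1}-t_h)$. But we have just obtained every value $L\in[\ell,2\ell]$. So $S$ contains an interval, which completes the proof of Theorem 2. ∎

## VI. Conclusions and perspectives

The absence of locking is not an exact property of LIF ensembles. At finite $N$, a nonconstant rotation number along a family of invariant circles is always a devil's staircase, in the sense of the Corollary. In the thermodynamic limit, single-burst states lock at high-order resonances $(n+1):n$ for arbitrarily weak coupling, provided that $g\alpha$ is large. For these states the smooth, positive firing rate assumed in [5] cannot exist. There is no conflict with the simulations of [5], made close to the onset of pS, or with the averaging in [8], which takes $g\to0$ at fixed $\alpha$.

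Several questions remain open. Our arguments show that the plateaus have positive width but do not estimate it. The clusters of Theorem 2 attract nearby neurons in the field that they generate, but we have not studied perturbations that change this field. We have also not proved that the branch of pS born from the splay state enters the single-burst class as $\alpha$ grows. If it does, the next task is to locate the pulse width at which its firing rate first vanishes.
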